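# Sufficient dimension reduction without ignorability: two hidden instruments generically identify marginal dose effects in smooth triangular models

Claude

*Autonomous unpublished manuscript*

## Abstract

Sufficient dimension reduction has been used to simplify the estimation of continuous treatment effects when all confounders are measured. We show that it can also remove unmeasured confounding. Consider a smooth nonseparable model with continuous covariates in which, given the conditional rank of the treatment, the mean potential outcomes depend on the covariates through an unknown nonlinear reduction. Suppose that the joint reduction for outcome and treatment has at least two more dimensions than the reduction for the outcome. For a generic treatment mechanism, the marginal dose effect is then identified for every such outcome model, although no instrument is designated. One extra dimension is not enough.

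Under bounds on smoothness and instrument strength, the identification is Hölder stable with every exponent below one. When the bounds are known, this yields confidence bands of width $O(n^{-1/2+\epsilon})$ on compact sets, uniformly over outcome models. The whole treatment effect function is identified if, in addition, there is no selection on gains, or the response is analytic in the dose, or the reduction is minimal and has full overlap. Under rank and overlap conditions, a spectral estimator of subpopulation effect functions is asymptotically normal at the univariate kernel rate.

**Keywords:** Central subspace; Control function; Dose-response; Invalid instruments; Unmeasured confounding

## 1. Introduction

Many observational studies ask how an outcome responds to the dose of an exposure. The usual estimators assume that the recorded covariates contain every confounder; see, e.g., [15]. Under this ignorability assumption, Huang and Chan [12] estimated the treatment effect function after reducing the covariates to a joint central subspace for the outcome and the treatment. They ended with two problems: the reduction may need to be nonlinear, and ignorability may fail. This article treats the two together, using the reduction itself to remove the hidden confounding.

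When an instrument is known, continuous treatment effects can be identified by conditioning on the rank of the treatment [7, 13]. When none is known, the literature offers three main approaches. The first searches a given list of candidates under a majority or plurality rule, in linear or index models [11, 14, 17]. The second restricts the outcome equation, for instance to a linear or single-index form, and exploits nonlinearity or heteroscedasticity of the treatment equation [6, 8, 16]. A related method uses a designated variable that is locally irrelevant for the treatment [5]. The third approach learns a nonlinear split of the covariates into a confounding part and an instrumental part. It is the most flexible, but, as Dean et al. [4] stress, the learned representation need not be a valid instrument.

We give conditions under which the data determine the effect even though this nonlinear split is unknown. In a smooth triangular model, let $\kappa$ be the dimension of the joint reduction minus that of the outcome reduction. It counts the hidden instruments. For a generic treatment mechanism, $\kappa\ge2$ identifies the marginal dose effect for **every** outcome model, whereas $\kappa\ge1$ does not suffice. Thus, if the treatment depends generically on all $p$ covariates, the outcome may depend on any $p-2$ unknown smooth indices. No coordinate or linear combination of the covariates needs to be a valid instrument.

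The continuity of the treatment drives the result. Each dose gives a restriction on the gradients of two observable functions, and the same reduction must satisfy all these restrictions. Our main inequality makes this quantitative. It shows that, under the conditions above and fixed smoothness and strength bounds, two models that nearly agree on the observed regressions nearly agree on the effect. This holds even if their reductions are far apart, so nearly valid instruments do not have to be separated from valid ones. To our knowledge, neither the identification nor its stability was previously available for an unknown nonlinear reduction.

Section 2 presents the model, the identification results and two estimation procedures. Section 3 contains examples, including those that show the limits of identification. Section 4 discusses the scope of the results, and the proofs are in the Appendix.

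## 2. The proposed methodology

### 2.1. Joint dimension reduction model without ignorability

Let $Y(t)$ be the potential outcome at a dose $t$ in an open interval $\mathcal T$. We observe independent copies of $(Y,T,X)$, where $T\in\mathcal T$, $Y=Y(T)$, and $X$ has density $f_X$ on an open set $\mathcal X\subset\mathbb R^p$. The treatment effect function is $\mu(t)=E\{Y(t)\}$.

Write $F(t\mid x)$ and $f(t\mid x)$ for the conditional distribution function and density of $T$, and let $m(t,x)=E(Y\mid T=t,X=x)$. The symbol $\nabla$ denotes the gradient in $x$ unless indicated otherwise, $D$ denotes a Jacobian, and smooth means $C^\infty$.

**Assumption 1 (Positivity and smoothness).** The functions $f_X$ and $F$ are smooth, and $f_X$ and $f$ are positive. The paths $t\mapsto Y(t)$ are continuous, $E|Y|<\infty$, and $E\sup_{t\in I}|Y(t)|<\infty$ for each compact $I\subset\mathcal T$.

Following [13], let $V=F(T\mid X)$ be the rank of the treatment. We consider the model

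$$
E\{Y(t)\mid V,X\}=g\{t,V,\phi(X)\},\qquad F(t\mid x)=H\{t,\psi(x)\}. \tag{1}
$$

Here $g(t,v,u)$ and $H(t,z)$ are smooth, and $\phi:\mathcal X\to\mathbb R^d$ and $\psi:\mathcal X\to\mathbb R^q$ are smooth with Jacobians of full row rank. All four functions and both dimensions are unknown.

The setting of [12] has linear reductions and a function $g$ that does not depend on $v$. Dependence on $v$ represents unmeasured confounding. For example, up to smoothness, the first part of (1) holds if

$$
T=Q(X,U),\qquad Y(t)=y\{t,\phi(X),W\},\qquad (U,W)\perp\!\!\!\perp X\mid\phi(X),
$$

with $Q$ strictly increasing in the scalar $U$. The unobserved $W$ may have any dimension and any dependence on $U$.

The pairs $(V,X)$ and $(T,X)$ generate the same $\sigma$-field. By path continuity and dominated convergence, (1) holds for all $t$ simultaneously. Hence

$$
E\{Y(t)\mid T=s,X=x\}=g\{t,F(s\mid x),\phi(x)\},\qquad m(t,x)=g\{t,F(t\mid x),\phi(x)\}. \tag{2}
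$$

Define

$$
\tau_k(s,x)=\partial_t^k E\{Y(t)\mid T=s,X=x\}\big|_{t=s}.
$$

Then $\tau_0=m$, and $\tau=\tau_1$ is the *marginal dose effect*, a conditional version of the local average response of [2]. Let $\lambda=\partial_vg$ and $\gamma=D\phi^\top\nabla_ug$, both evaluated at $\{t,F(t\mid x),\phi(x)\}$. Differentiating (2) gives

$$
\partial_tm=\tau+\lambda f,\qquad \nabla m=\lambda\nabla F+\gamma. \tag{3}
$$

Thus $\lambda f$ is the bias of the slope obtained by assuming ignorability.

Let $\mathcal S_Y(x)$ and $\mathcal S_T(x)$ be the row spaces of $D\phi(x)$ and $D\psi(x)$. Their sum is a local counterpart of the joint central subspace. Put

$$
\kappa(x)=\dim\{\mathcal S_Y(x)+\mathcal S_T(x)\}-d.
$$

**Assumption 2 (Two hidden instruments).** $\kappa(x)\ge2$ for all $x\in\mathcal X$.

Along a level set of $\phi$, the outcome model stays fixed while $\psi$ moves in $\kappa$ independent directions. These directions are unknown and may change with $x$. If $q=p$, the assumption is simply $d\le p-2$.

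**Assumption 3 (Free treatment mechanism).** The function $H$ is *free*, in the following sense. Let $P$ be any nonzero real polynomial in finitely many of the derivatives $\partial_z^\alpha H$, $|\alpha|\ge1$. For each $z$, the function $t\mapsto P\{(\partial_z^\alpha H(t,z))_\alpha\}$ does not vanish to infinite order at any point.

This assumption concerns only the law of $(T,X)$. Taking $P$ linear shows that $\mathcal S_T(x)$ is spanned by the vectors $\nabla F(t\mid x)$ as $t$ ranges over any interval. The assumption holds generically.

**Proposition 1.** *Let $\mathcal Z\subset\mathbb R^q$ be open. Among smooth conditional distribution functions on $\mathcal T\times\mathcal Z$ with positive density, the free ones form a residual, and hence dense, set in the Whitney $C^\infty$ topology. If $\mathcal T=(0,1)$ and $\mathcal Z$ is bounded, an example is*

$$
H(t,z)=t+c\,t(1-t)\sum_{|\alpha|\ge1}e^{\omega_\alpha t}z^\alpha/\alpha!,
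$$

*where $c>0$ is small and the $\omega_\alpha\in(0,1)$ are linearly independent over $\mathbb Q$.*

### 2.2. Identification and stability

Fix a compact interval $I\subset\mathcal T$ and a compact rectangle $\mathcal C\subset\mathcal X$, both with nonempty interior. Let $\mathcal B=I\times\mathcal C$, and write $\|\cdot\|_{\mathcal B}$ for the supremum norm on $\mathcal B$. Let $\nabla^\phi F$ be the orthogonal projection of $\nabla F$ on $\ker D\phi$. The strength of the hidden instruments is measured by

$$
\Sigma(x)=\int_I\nabla^\phi F(t\mid x)\,\nabla^\phi F(t\mid x)^\top dt.
$$

Given constants $c_0\in(0,1/2)$ and $L_0,L_1,\dots$, let $\mathcal M$ be the class of triples $(F,g,\phi)$, of any dimension $d$, with the following properties.

- On $\mathcal B$, $c_0\le F\le1-c_0$.
- The derivatives of order $k$ of $F$, $\phi$ and $g$ are bounded by $L_k$ on $\mathcal B$, $\mathcal C$ and $I\times[c_0,1-c_0]\times\phi(\mathcal C)$, respectively.
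- On $\mathcal C$, the singular values of $D\phi$ and the second largest eigenvalue of $\Sigma$ are at least $c_0$.

Each triple determines $m$ and the $\tau_k$ through (2). Members of $\mathcal M$ need not satisfy Assumption 3. No lower bound is placed on the dependence of $g$ on $\phi$.

**Theorem 1.** *Suppose that model (1) and Assumptions 1–3 hold.*

*(i) Every other specification $(\tilde g,\tilde\phi)$, of any dimension, that satisfies Assumption 2 and gives the same regression $m$ has the same $\tau_k$ on $\mathcal T\times\mathcal X$ for all $k$. In particular, the marginal dose effect and the confounding bias are identified.*

*(ii) Let $k\ge1$ and $\theta\in(0,1)$, and let $\mathcal B'$ be a compact subset of the interior of $\mathcal B$. There is a constant $C$, depending only on the treatment mechanism, $\mathcal M$, $k$, $\theta$ and $\mathcal B'$, such that*

$$
\|\tau_k-\tilde\tau_k\|_{\mathcal B'}\le C\big(\|m-\tilde m\|_{\mathcal B}+\|F-\tilde F\|_{\mathcal B}\big)^\theta \tag{4}
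$$

*whenever $(F,g,\phi)$ and $(\tilde F,\tilde g,\tilde\phi)$ belong to $\mathcal M$.*

The number two cannot be lowered, and the conclusion does not follow from counting dimensions alone.

**Proposition 2.** *Theorem 1(i) is false if Assumption 2 is weakened to $\kappa\ge1$, even for linear reductions. It is also false if Assumption 3 is omitted.*

Models M2 and M3 in Section 3 prove these two claims.

**Remark 1.** In a linear model with many candidate instruments, two valid ones cannot identify the effect for all outcome coefficients, because two invalid ones may agree on a wrong value. Majority and plurality rules restrict such agreement [11, 14]. In Theorem 1, genericity is required only of the observable treatment mechanism, and there is no exceptional set of outcome models. The two sets of assumptions are not nested, since [11, 14] allow discrete instruments and a linear treatment equation.

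### 2.3. Recovery of the reduction and the treatment effect function

The effect also has an explicit formula that involves no search over $\phi$. For $a,b\in\mathbb R^p$, let $a\wedge b=ab^\top-ba^\top$. Give the skew-symmetric matrices the inner product $\langle A,A'\rangle=\operatorname{tr}(A^\top A')/2$, so that $\langle A,a\wedge b\rangle=a^\top Ab$. By (3), the observable matrix

$$
\Omega(t,x)=\nabla m\wedge\nabla F=\gamma\wedge\nabla F
$$

does not involve $\lambda$. Define the operator

$$
M(x)A=\int_I\langle\Omega(t,x),A\rangle\,\Omega(t,x)\,dt,
$$

and let $\Pi(x)$ be the orthogonal projector on its kernel. Define the symmetric $p\times p$ matrix $R(x)$ by

$$
a^\top R(x)a=\int_I\big|\Pi(x)\{a\wedge\nabla F(t\mid x)\}\big|^2dt.
$$

Finally, let $\mathcal S_\gamma(x)=\operatorname{span}\{\gamma(t,x):t\in I\}$. This is the part of $\mathcal S_Y(x)$ that affects the mean outcome at the doses in $I$.

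**Theorem 2.** *Suppose that model (1) and Assumptions 1–2 hold, together with one of the following conditions at $x$.*

*(a) Assumption 3 holds and the rank of $M$ is constant near $x$. The latter is true on an open dense subset of $\mathcal X$.*

*(b) We have $d\ge1$, and the $dq$ functions $t\mapsto\partial_{u_i}g\{t,F(t\mid x),\phi(x)\}\,\partial_{z_j}H\{t,\psi(x)\}$ are linearly independent on $I$.*

*Then $\ker R(x)=\mathcal S_\gamma(x)$, and*

$$
\tau(t,x)=\partial_tm(t,x)-f(t\mid x)\,\frac{\nabla F^\top R(x)\nabla m}{\nabla F^\top R(x)\nabla F} \tag{5}
$$

*for each $t\in I$ at which the denominator is positive. Under (a), this excludes only finitely many $t$. Under (b), $\mathcal S_\gamma(x)=\mathcal S_Y(x)$.*

Even with a known instrument, passing from marginal effects to $\mu$ needs a further condition [7, 13]. Any one of the following three suffices.

**Corollary 1.** *Under model (1) and Assumptions 1–3, the function $\mu$ is identified within each of the following classes.*

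*(a) There is no selection on gains: $E\{Y(t)-Y(s)\mid T,X\}=E\{Y(t)-Y(s)\mid X\}$ for all $s,t$.*

*(b) The function $g(t,v,u)$ is real analytic in $t$.*

*(c) The reduction is minimal and has full overlap: $\mathcal S_\gamma=\mathcal S_Y$ on a dense set and, for every $t$, $F(t\mid\cdot)$ maps each connected component of each level set of $\phi$ onto $(0,1)$.*

**Remark 2.** The operator $M$ adapts the outer product of gradients method [20] to the matrices $\Omega$. The vanishing of $\Omega$ on a plane of instruments is a differential form of the tetrad constraint used in [19]. Recovering higher dose derivatives by iteration follows an idea of [7], where the instrument is known.

### 2.4. Uniform estimation

Let $K$ be a smooth, compactly supported kernel of order $r\ge p+6$, and take $h=n^{-1/(2r)}$. Write $K_h=K(\cdot/h)/h$, and let $\mathcal K_h$ be the corresponding product kernel on $\mathbb R^p$. We estimate $\eta=(f_X,\,Ff_X,\,ff_X,\,mff_X)$ by

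$$
\hat\eta(t,x)=\frac1n\sum_{i=1}^n\mathcal K_h(X_i-x)\big(1,\ \mathbf 1(T_i\le t),\ K_h(T_i-t),\ Y_iK_h(T_i-t)\big).
$$

Set $\hat F=\hat\eta_2/\hat\eta_1$, $\hat f=\hat\eta_3/\hat\eta_1$ and $\hat m=\hat\eta_4/\hat\eta_3$. Retain the triples in $\mathcal M$ that satisfy

$$
\|\tilde m-\hat m\|_{\mathcal B}+\|\tilde F-\hat F\|_{\mathcal B}<\epsilon_n,\qquad \epsilon_n=(nh^{p+1})^{-1/2}\ln n.
$$

The confidence band for $\tau_k$ runs from the infimum to the supremum of $\tilde\tau_k$ over the retained triples. Its midpoint is the estimator $\hat\tau_k$. If no triple is retained, set both limits to zero.

**Theorem 3.** *Consider the laws satisfying Assumption 1 and model (1) with $(F,g,\phi)\in\mathcal M$ and $|Y|\le L_0$. Require also that, on a fixed neighborhood of $\mathcal B$, $f_X,f\ge c_0$ and the derivatives of each order $j$ of $f_X$, $F$ and $m$ are bounded by $L_j$. For all large $n$, uniformly over these laws, the following statements hold with probability at least $1-1/n$.*

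*(i) The band contains $\tau_k$ throughout $\mathcal B$.*

*(ii) If Assumption 3 holds and $\epsilon>(p+1)/(4r)$, then the width of the band and $|\hat\tau_k-\tau_k|$ are at most $Cn^{-1/2+\epsilon}$ on $\mathcal B'$. The constant may depend on the treatment mechanism, but is uniform over the outcome models in $\mathcal M$.*

A sufficiently high kernel order therefore brings the exponent arbitrarily close to the parametric one. Without selection on gains, integration in the dose gives the same rate for the contrasts $E\{Y(t)-Y(s)\mid X=x\}$.

**Remark 3.** Guo [10] showed that nearly valid instruments can invalidate inference after instrument selection, and obtained uniform intervals in linear models by searching over effect values. Our band also retains every compatible model. The new ingredient is (4), which shows that the band is short although the search ranges over nonlinear reductions of all dimensions.

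### 2.5. A spectral estimator of the treatment effect function

When $\ker R=\mathcal S_Y$, a direct estimator is available. Define the vector field

$$
b(t,x)=-f(t\mid x)\,\frac{R(x)\nabla F(t\mid x)}{\nabla F(t\mid x)^\top R(x)\nabla F(t\mid x)},
$$

and let $\xi_{s,t}(x)$ solve $\partial_t\xi_{s,t}=b(t,\xi_{s,t})$ with $\xi_{s,s}(x)=x$. Since $D\phi\,b=0$ and $f+b^\top\nabla F=0$, this flow changes the dose while preserving both the reduction and the rank. Hence, for a weight $w\ge0$ describing a subpopulation,

$$
\mu_w(t):=\frac{E\{w(T,X)Y(t)\}}{E\{w(T,X)\}}=\frac{E[w(T,X)\,m\{t,\xi_{T,t}(X)\}]}{E\{w(T,X)\}},
$$

provided that the flow reaches dose $t$. This replaces the formula $\mu(t)=E\{m(t,X)\}$ used under ignorability. The estimator is computed as follows.

*Step 1.* Form $\hat M$ from $\hat m$ and $\hat F$. Let $\hat\Pi$ project on its eigenvectors with eigenvalues at most $n^{-1/4}$.

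*Step 2.* Form $\hat R$ and $\hat b$ by substitution, and solve the differential equation to obtain $\hat\xi$.

*Step 3.* Compute

$$
\hat\mu_w(t)=\iint w\hat\eta_3\,\hat m\{t,\hat\xi_{s,t}(x)\}\,ds\,dx\Big/\iint w\hat\eta_3\,ds\,dx,
$$

setting it to zero if it is undefined.

We use the following conditions. Theorem 2 gives sufficient conditions for the equality in B2.

- **B1.** $Y$ is bounded and $\sigma^2(t,x)=\operatorname{var}(Y\mid T=t,X=x)$ is continuous.
- **B2.** On an open set $\mathcal O\subset\mathcal X$, $M$ has constant rank, $\ker R=\mathcal S_Y$, and $\nabla F(s\mid x)\notin\mathcal S_Y(x)$ for all $s\in I$.
- **B3.** The dose $t$ is interior to $I$. The weight $w\ge0$ is smooth, nonzero and compactly supported in $\operatorname{int}(I)\times\mathcal O$. The flow from each point of its support stays in $\mathcal O$ up to dose $t$.

**Theorem 4.** *Suppose that model (1), Assumption 1 and Conditions B1–B3 hold. Let $\rho_t$ be the density of $\xi_{T,t}(X)$ in the population weighted by $w$. Then*

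$$
(nh)^{1/2}\{\hat\mu_w(t)-\mu_w(t)\}\rightsquigarrow\mathcal N\Big\{0,\ \int K^2(u)\,du\int\frac{\rho_t^2(x)\sigma^2(t,x)}{f(t\mid x)f_X(x)}\,dx\Big\}.
$$

*This is also the limit when $b$ is known.*

*Suppose further that $\phi(x)=B^\top x$, and let $\omega\ge0$ be smooth, nonzero and compactly supported in $\mathcal O$. The projector on the eigenvectors of $\int\omega\hat R\,dx$ with eigenvalues at most $n^{-1/4}$ has rank $d$ with probability tending to one. It estimates the projector on $\operatorname{span}(B)$ with error $O_p(n^{-1/2})$.*

## 3. Examples

In the following models, $X$ is standard normal and $U\sim\mathcal N(0,1)$ is independent of $X$. We write $\Phi$ for the standard normal distribution function.

**M1 (No linear instrument).** Let $p=3$, $T=X_1+e^{X_2}U$ and

$$
Y(t)=g\{t,\Phi(U),\phi(X)\},\qquad \phi(x)=x_3+\sin(x_1+x_2^2),
$$

where $g$ is bounded and smooth with $\partial_ug\ne0$. The gradients of $\phi$ span $\mathbb R^3$, so no fixed direction is excluded from the outcome model. Nevertheless, $\kappa=2$ and condition (b) of Theorem 2 holds, so (5) recovers the effect.

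Here the mechanism can be seen directly. The cross products $\nabla m\times\nabla F$ at two different doses are linearly independent and orthogonal to $\nabla\phi$. They therefore span the plane of hidden instruments at $x$.

**M2 (One hidden instrument).** Let $p\ge2$ and $\psi(x)=x$. By Proposition 1, there is a free $F$ so close to $\Phi(t-x_1-x_2)$ in the Whitney topology that $x_1\mapsto F(t\mid x)$ is a decreasing diffeomorphism onto $(0,1)$.

The model $Y(t)=\arctan X_1$ has $\kappa=p-1$ and no treatment effect. Let $\chi(t,v,x_2,\dots,x_p)$ be the value of $x_1$ that solves $F(t\mid x)=v$, and put

$$
\tilde Y(t)=\arctan\chi(t,V,X_2,\dots,X_p).
$$

This model has a linear reduction and $\kappa=1$, and $\tilde Y(T)=Y$. Since $\partial_t\chi=-f/\partial_{x_1}F>0$, its marginal effect is positive everywhere. This proves the first claim of Proposition 2.

**M3 (A mechanism that is not free).** Let $p=4$ and $T=X_1+e^{X_2}U$. For $c\in\mathbb R$, put

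$$
\phi_c(x)=(x_3-cx_1,\ x_4-ce^{x_2}),\qquad Y_c(t)=ct+\phi_{c,1}(X)+\phi_{c,2}(X)U.
$$

Each of these models has $\kappa=2$ and the same observed outcome $Y_c(T)=X_3+X_4U$. Yet $\tau=c$. This proves the second claim of Proposition 2.

## 4. Discussion

In smooth triangular models with a generic treatment mechanism, a sufficient reduction can take the place of ignorability. The analyst must assume that two instrumental directions exist, but need not know where they are or which form they take. Under the bounds defining $\mathcal M$, ignorance of these directions costs an arbitrarily small amount in the exponent of the convergence rate.

Assumption 2 is still an exclusion restriction. By M2, the data cannot rule out an explanation with only one instrument. The results also need continuous covariates and the control variable $V$. Familiar location-scale mechanisms are not free, and for them we establish formula (5) only under condition (b) of Theorem 2.

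The fast rates rely on high smoothness, and the constant in (4) may be large near a mechanism that is not free. We have not determined the optimal rate at a fixed finite smoothness. The band in Section 2.4 requires known bounds and an infinite-dimensional optimization. The spectral estimator avoids both, but its guarantee is pointwise in the law, and we have not studied its finite-sample performance.

## Appendix

Let $\mathcal J_N$ be the space of arrays $(\chi_\alpha)_{1\le|\alpha|\le N}$, where $\alpha$ is a multi-index in $q$ variables. For a smooth function $\chi$, let $j_N\chi(z)\in\mathcal J_N$ collect its derivatives at $z$. We write $j_NH(t,z)$ for the array of $z$-derivatives of $H$.

### A.1. Proof of Proposition 1

We use two standard results. First, if a submanifold of a jet space has codimension larger than the dimension of the domain, the smooth functions whose jets avoid it form a residual set in the Whitney topology, which is Baire [9, Chapter II, Sections 3–4]. Second, the linear projection of a semialgebraic set is a finite union of submanifolds of no larger dimension [3, Chapter 2].

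Suppose that freeness fails at $(t_0,z_0)$. Choose $N$ and a nonzero polynomial $P$ on $\mathcal J_N$, of least degree $k\ge1$, such that $P\{j_NH(t,z_0)\}$ vanishes to infinite order at $t_0$. Some partial derivative $P_\alpha$ is a nonzero polynomial. By minimality, $P_\alpha\{j_NH(t,z_0)\}$ vanishes at $t_0$ to a finite order $\nu\ge0$.

Let $n_k$ be the dimension of the space of polynomials of degree at most $k$ on $\mathcal J_N$, and put $\ell=n_k+q+2$. Consider pairs $(P,c)$ consisting of such a polynomial and a curve $c(s)=\sum_{j<\nu+\ell}c_js^j$ in $\mathcal J_N$. Let $\pi_i$ be the coefficient of $s^i$ in $P\{c(s)\}$. Let $\mathcal E$ be the semialgebraic set on which $P_\alpha\{c(s)\}$ has order exactly $\nu$ at zero and $\pi_\nu=\dots=\pi_{\nu+\ell-1}=0$.

The derivative $\partial\pi_{\nu+i}/\partial c_{j,\alpha}$ is the coefficient of $s^{\nu+i-j}$ in $P_\alpha\{c(s)\}$. On $\mathcal E$, these derivatives form, for $0\le i,j<\ell$, a triangular matrix with nonzero diagonal. Thus $\mathcal E$ has codimension at least $\ell$, and its projection on the coefficients of $c$ has codimension at least $q+2$.

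The Taylor coefficients of $t\mapsto j_NH(t,z_0)$ at $t_0$ lie in this projection. Up to factorials, they are coordinates of a finite jet of $H$. There are countably many choices of $(N,k,\alpha,\nu)$, and the domain has dimension $q+1$. Hence the free functions are residual. The conditional distribution functions with positive density form an open set, since the inequalities $|\tilde H-H|<H(1-H)/2$ and $|\partial_t\tilde H-\partial_tH|<\partial_tH$ preserve these properties. This proves the first assertion.

In the example, $\partial_z^\alpha H(t,z_0)=c\,t(1-t)E_\alpha(t)$, where

$$
E_\alpha(t)=\sum_{\alpha'\ge\alpha}e^{\omega_{\alpha'}t}z_0^{\alpha'-\alpha}/(\alpha'-\alpha)!.
$$

These functions are entire and bounded on the imaginary axis. If $P\{j_NH(t,z_0)\}$ vanishes to infinite order, it vanishes on $\mathbb C$. The leading homogeneous part $P^\circ$ of $P$ then satisfies $P^\circ\{(E_\alpha(iy))_\alpha\}\to0$ as $y\to\infty$.

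By Kronecker's theorem and absolute convergence, $P^\circ$ vanishes when the exponentials are replaced by arbitrary numbers of modulus one. Fix those numbers with $|\alpha'|>N$. The remaining ones are mapped to $(E_\alpha)_{|\alpha|\le N}$ by an invertible triangular affine map. A polynomial that vanishes on a product of circles is zero, so $P^\circ=0$, a contradiction. ∎

### A.2. Proof of Theorem 1

For a polynomial on $\mathcal J_N$, let $\|P\|$ be the expectation of $|P|$ under independent standard normal coordinates. On polynomials of bounded degree, all norms are equivalent, and compactness of the unit sphere gives

$$
\|PP'\|\ge c\,\|P\|\,\|P'\|. \tag{A.1}
$$

The first lemma is the main step. Its determinant recursion is the one used in the elliptical potential lemma; see, e.g., [1].

**Lemma 1.** *Let $d,N,L\ge1$ and $0<\epsilon\le1$. Let $\zeta$ and $G$ be smooth near $0\in\mathbb R^2$, with values in $\mathbb R^q$ and $\mathbb R^{d\times q}$. Suppose that their derivatives of order at most $N$ at zero are bounded by $L$, and that both singular values of $D\zeta(0)$ are at least $1/L$. Put $z_0=\zeta(0)$ and $G_0=G(0)$. Then there is a polynomial $P\ge0$ on $\mathcal J_N$, of degree at most $2dN$ and with $\|P\|=1$, that has the following property.*

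*Let $\chi$ be any smooth real function near $z_0$, and let $a$ be any smooth $\mathbb R^d$-valued function near $\chi(z_0)$. Put $a_0=a\{\chi(z_0)\}$. Suppose that $|a_0|\le L$, that $|j_N\chi(z_0)|\le L$, and that the derivatives of order less than $N$ at zero of*

$$
y\mapsto a[\chi\{\zeta(y)\}]^\top G(y)\,\nabla_z\chi\{\zeta(y)\} \tag{A.2}
$$

*are bounded by $L\epsilon$. Then*

$$
P\{j_N\chi(z_0)\}\,|G_0^\top a_0|\le C\epsilon^{1-d/N},
$$

*where $C$ depends only on $d,q,N,L$.*

*Proof.* Let $\mathcal D=\partial_2(\chi\circ\zeta)\,\partial_1-\partial_1(\chi\circ\zeta)\,\partial_2$. This operator differentiates along the level curves of $\chi\circ\zeta$. For $1\le j\le N$, define

$$
\beta_j=\mathcal D^{j-1}\{G\,(\nabla_z\chi)\circ\zeta\}(0)\in\mathbb R^d.
$$

Each $\beta_j$ is a polynomial in $j_N\chi(z_0)$ of degree at most $j$, with bounded coefficients determined by $G$ and $\zeta$.

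Let $\chi^{(j)}$ be the symmetric tensor of $j$th derivatives of $\chi$ at $z_0$, and let $e=(\mathcal D\zeta)(0)$. The vector $e$ is linear in $\chi^{(1)}$, and the singular value bound gives $\|\,|e|^2\|\ge2L^{-4}$. We have $\beta_1=G_0\chi^{(1)}$ and, by induction,

$$
\beta_{j+1}=G_0\,\chi^{(j+1)}[e,\dots,e,\cdot\,]+\text{a polynomial in }\chi^{(1)},\dots,\chi^{(j)}. \tag{A.3}
$$

Indeed, a derivative of order $j+1$ arises only when all $j$ differentiations fall on $\nabla_z\chi$.

For $0\le j\le N$, put

$$
Q_j=\epsilon^2I_d+\sum_{i\le j}\beta_i\beta_i^\top,\qquad P_j=\det Q_j,\qquad P_j^*=P_j\operatorname{tr}(G_0^\top Q_j^{-1}G_0).
$$

Both $P_j$ and $P_j^*$ are nonnegative polynomials in $\chi^{(1)},\dots,\chi^{(j)}$ of degree at most $2dN$. Moreover,

$$
P_{j+1}=P_j\,(1+\beta_{j+1}^\top Q_j^{-1}\beta_{j+1}).
$$

For $e\ne0$, the map $\chi^{(j+1)}\mapsto\chi^{(j+1)}[e,\dots,e,\cdot\,]$ is onto $\mathbb R^q$. To see this, let $v\ne0$ and choose a linear form $l$ with $l(e)l(v)\ne0$. The image of $l^{\otimes(j+1)}$ is then not orthogonal to $v$.

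Now give the coordinates of $\mathcal J_N$ independent standard normal laws. By surjectivity, homogeneity and compactness, the conditional covariance of $\chi^{(j+1)}[e,\dots,e,\cdot\,]$ given the lower derivatives is at least $c|e|^{2j}I_q$. Hence (A.3) gives

$$
E(P_{j+1}\mid\chi^{(1)},\dots,\chi^{(j)})\ge c|e|^{2j}P_j^*.
$$

This includes $j=0$, with no conditioning and $|e|^0=1$. Taking expectations and using (A.1), we obtain $\|P_j^*\|\le C\|P_{j+1}\|$.

Since $\|P_0\|=\epsilon^{2d}$ and $\|P_N\|\le C$, some $j<N$ satisfies $\|P_{j+1}\|\le C\epsilon^{-2d/N}\|P_j\|$. For this $j$, set $P=P_j/\|P_j\|$. This choice does not depend on $\chi$ or $a$.

Let $\chi$ and $a$ be as in the statement. Since $\mathcal D(\chi\circ\zeta)=0$, applying $\mathcal D^{i-1}$ to (A.2) at zero gives $a_0^\top\beta_i$. Thus $|a_0^\top\beta_i|\le C\epsilon$ for $i\le N$, and $a_0^\top Q_ja_0\le C\epsilon^2$. By the Cauchy–Schwarz inequality, at $j_N\chi(z_0)$,

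$$
P\,|G_0^\top a_0|^2\le\frac{P_j^*}{\|P_j\|}\,a_0^\top Q_ja_0\le C\epsilon^2\frac{\|P_j^*\|}{\|P_j\|}\le C\epsilon^{2-2d/N}.
$$

Multiply by $P\{j_N\chi(z_0)\}\le C$ and take square roots. ∎

The second lemma uses freeness to remove the polynomial factor.

**Lemma 2.** *Let $H$ be free. Fix $N$, a bound on the degree of $P$, a compact set of values of $z$, a compact interval $J\subset\mathcal T$, a compact $J'\subset\operatorname{int}J$, and $\theta\in(0,1)$. There is an integer $S$ with the following property. If $\|P\|=1$, $\|u\|_{C^S(J)}\le L$ and $|u(t)P\{j_NH(t,z)\}|\le\epsilon$ on $J$, then $|u|\le C\epsilon^\theta$ on $J'$. The constant does not depend on $u$, $P$, $z$ or $\epsilon$.*

*Proof.* For each $(P,t_0,z)$, some $t$-derivative of $P\{j_NH(t,z)\}$ is nonzero at $t_0$. By continuity and compactness, there are $\nu$ and $c>0$ such that, for all admissible $P$, $z$ and $t_0\in J'$, some derivative of order at most $\nu$ has modulus at least $c$.

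Choose $S>\nu/(1-\theta)$. Fix $\ell_0\in(0,1]$ smaller than the distance from $J'$ to the complement of $J$, and let $0<\ell\le\ell_0$. Substitute $t=t_0+\ell s$ with $|s|\le1$. Up to errors $O(\ell^S)$, the two factors equal their Taylor polynomials in $s$ of degree $S-1$. These polynomials have supremum norms at least $|u(t_0)|$ and $c\ell^\nu$, respectively. The univariate form of (A.1) gives

$$
|u(t_0)|\,\ell^\nu\le C(\epsilon+\ell^S).
$$

For $0<\epsilon\le1$, take $\ell=\ell_0\epsilon^{1/S}$. The case $\epsilon=0$ follows by a limit, and the case $\epsilon>1$ follows from $|u|\le L$. ∎

Define $\lambda_k$ and $\gamma_k$ as $\lambda$ and $\gamma$, with $\partial_t^kg$ in place of $g$. Then

$$
\tau_{k+1}=\partial_t\tau_k-\lambda_kf,\qquad \nabla\tau_k=\lambda_k\nabla F+\gamma_k. \tag{A.4}
$$

Every derivative of these functions is bounded on $\mathcal B$, uniformly over $\mathcal M$.

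**Lemma 3.** *Let Assumption 3 hold, with $(F,g,\phi)\in\mathcal M$ and $x_0\in\mathcal C$. Fix $k\ge0$, $\theta\in(0,1)$, and $J'$ and $J\subset I$ as in Lemma 2. Choose $N$ with $1-p/N\ge\theta^{1/2}$. Let $A(x)$ be a smooth skew-symmetric matrix field whose derivatives of order at most $N$ at $x_0$ are bounded by $L$. Suppose that, for all $t\in J$, the $x$-derivatives of order less than $N$ of $\nabla\tau_k^\top A\nabla F$ at $x_0$ are bounded by $L\epsilon$, where $0<\epsilon\le1$. Then*

$$
|D\psi(x_0)A(x_0)\gamma_k(t,x_0)|\le C\epsilon^\theta\qquad(t\in J'),
$$

*with $C$ uniform in $g$, $\phi$, $A$, $x_0$ and $\epsilon$.*

*Proof.* If $d=0$, then $\gamma_k=0$. Otherwise, let $v_1,v_2$ be two leading orthonormal eigenvectors of $\Sigma(x_0)$. They lie in $\ker D\phi(x_0)$, and every $v$ in their span satisfies

$$
c_0|v|^2\le\int_I\{v^\top\nabla F(t\mid x_0)\}^2dt\le C|D\psi(x_0)v|^2. \tag{A.5}
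$$

The implicit function theorem gives a surface

$$
x(y)=x_0+y_1v_1+y_2v_2+D\phi(x_0)^\top\varrho(y),\qquad \varrho(0)=0,\quad D\varrho(0)=0,
$$

on which $\phi$ is constant. Its derivatives at zero are bounded uniformly over $\mathcal M$.

Apply Lemma 1 with $\zeta(y)=\psi\{x(y)\}$ and $G(y)=(D\phi\,A\,D\psi^\top)\{x(y)\}$. The singular value condition follows from (A.5). Neither map depends on $t$, so one polynomial $P$ serves all doses.

For $t\in J$, take $\chi=H(t,\cdot)$ and $a(v)=\nabla_u\partial_t^kg\{t,v,\phi(x_0)\}$. Since $\nabla F^\top A\nabla F=0$, the function (A.2) is the restriction of $\nabla\tau_k^\top A\nabla F$ to the surface. Also, $G_0^\top a_0=-D\psi\,A\,\gamma_k$ at $x_0$. Hence

$$
P[j_NH\{t,\psi(x_0)\}]\;|D\psi(x_0)A(x_0)\gamma_k(t,x_0)|\le C\epsilon^{1-p/N}\qquad(t\in J).
$$

Apply Lemma 2 to each component, with exponent $\theta^{1/2}$. ∎

*Proof of Theorem 1(ii).* Let $\Delta>0$ be any upper bound for $\|m-\tilde m\|_{\mathcal B}+\|F-\tilde F\|_{\mathcal B}$. Since $\tau_k$ and $\tilde\tau_k$ are uniformly bounded, we may assume that $\Delta$ is small. Write $u\preceq\Delta$ if, for every $\theta<1$, $|u|\le C\Delta^\theta$ on each compact subset of the interior of $\mathcal B$, with $C$ uniform as in the theorem.

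On rectangles we have the Landau–Kolmogorov inequality

$$
\|u\|_{C^N}\le C\|u\|_\infty^{1-N/S}\|u\|_{C^S}^{N/S}\qquad(S>N).
$$

It shows that each derivative of $F-\tilde F$ is $O(\Delta^\theta)$ on $\mathcal B$ for every $\theta<1$. It also shows that the relation $\tau_k-\tilde\tau_k\preceq\Delta$ passes to all derivatives. We prove this relation by induction on $k$. It holds for $k=0$.

Fix $x_0$, and let $v_1,v_2$ be two leading orthonormal eigenvectors of $\tilde\Sigma(x_0)$. Since $\nabla F-\nabla\tilde F$ is small, (A.5) holds on their span with $c_0/2$ in place of $c_0$. Let $v_i(x)$ be the orthogonal projection of $v_i$ on $\ker D\tilde\phi(x)$, and put $A(x)=v_1(x)\wedge v_2(x)$. The derivatives of $A$ at $x_0$ are uniformly bounded.

By construction, $A\tilde\gamma_k=0$. Hence (A.4) gives $\nabla\tilde\tau_k^\top A\nabla\tilde F=0$ identically. By the induction hypothesis, each $x$-derivative of $\nabla\tau_k^\top A\nabla F$ at $x_0$ is therefore $\preceq\Delta$. Lemma 3 yields $D\psi\,A\,\gamma_k\preceq\Delta$ at $x_0$.

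The vector $A\gamma_k=v_1(v_2^\top\gamma_k)-v_2(v_1^\top\gamma_k)$ lies in the span of $v_1,v_2$. Thus (A.5) gives $v_1^\top\gamma_k\preceq\Delta$. Using (A.4) for both models,

$$
(\lambda_k-\tilde\lambda_k)\,v_1^\top\nabla F=v_1^\top\nabla(\tau_k-\tilde\tau_k)-v_1^\top\gamma_k-\tilde\lambda_k\,v_1^\top\nabla(F-\tilde F)\preceq\Delta.
$$

The factor $v_1^\top\nabla F=(D\psi\,v_1)^\top\nabla_zH$ is a linear polynomial in $j_1H$ whose norm is bounded below by (A.5). Lemma 2 gives $\lambda_k-\tilde\lambda_k\preceq\Delta$. All bounds are uniform in $x_0$, so the first identity in (A.4) completes the induction.

*Proof of Theorem 1(i).* Any point of $\mathcal T\times\mathcal X$ is interior to some rectangle $\mathcal B$. By freeness, $\Sigma(x)$ has rank $\kappa(x)\ge2$, and the same holds for the second specification. By compactness, both specifications belong to a common class $\mathcal M$. The right side of (4) is then zero. ∎

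### A.3. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let $\mathcal L=\operatorname{span}\{\Omega(t,x):t\in I\}$, which is the range of $M(x)$. Write $\mathcal S_\gamma\wedge\mathcal S_T$ for the span of the products $a\wedge v$ with $a\in\mathcal S_\gamma$ and $v\in\mathcal S_T$. Clearly $\mathcal L\subset\mathcal S_\gamma\wedge\mathcal S_T$. We first show equality.

Under (a), $\Pi$ is smooth near $x$. Given $A_0\perp\mathcal L$, the field $A=\Pi A_0$ equals $A_0$ at $x$ and satisfies $\nabla m^\top A\nabla F=0$ near $x$ for all $t\in I$. Apply Lemma 3 with $k=0$ and let $\epsilon\to0$. This gives $D\psi(x)A_0\gamma(t,x)=0$ on the interior of $I$, and hence on $I$. Thus $A_0\perp\mathcal S_\gamma\wedge\mathcal S_T$, which proves equality. The rank of $M$ is bounded and lower semicontinuous, so it is locally constant on an open dense set.

Under (b), write

$$
\Omega=\sum_{i,j}\partial_{u_i}g\;\partial_{z_j}H\;\nabla\phi_i\wedge\nabla\psi_j.
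$$

Linear independence of the coefficients gives $\mathcal L=\mathcal S_Y\wedge\mathcal S_T$. It also implies that the $\partial_{u_i}g$ are linearly independent, and so are the $\partial_{z_j}H$. Hence $\mathcal S_\gamma=\mathcal S_Y$, and the vectors $\nabla F(t\mid x)$, $t\in I$, span $\mathcal S_T$.

In both cases,

$$
\ker R=\{a:a\wedge v\in\mathcal L\text{ for all }v\in\mathcal S_T\}\supset\mathcal S_\gamma.
$$

Conversely, let $a\in\ker R$, and let $\Lambda$ project on $\mathcal S_\gamma^\perp$. Since $\Lambda A\Lambda=0$ for $A\in\mathcal L$, we have $\Lambda a\wedge\Lambda v=0$ for all $v\in\mathcal S_T$. The space $\Lambda\mathcal S_T$ has dimension at least $\kappa\ge2$, so $\Lambda a=0$. Thus $\ker R=\mathcal S_\gamma$.

Now (3) gives $R\nabla m=\lambda R\nabla F$, and (5) follows. Under (a), the denominator is a nonzero quadratic polynomial in $\nabla_zH$, because $\mathcal S_T\not\subset\ker R$. Its zeros in $t$ have finite order, so there are finitely many in $I$. ∎

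*Proof of Corollary 1.* It suffices to determine $E\{Y(t)\mid T=s,X=x\}$.

Under (a), $\partial_tg$ does not depend on $v$. The conditional mean therefore equals $m(s,x)+\int_s^t\tau(u,x)\,du$.

Under (b), it is analytic in $t$, and its derivatives at $t=s$ are the identified quantities $\tau_k(s,x)$.

Under (c), the set where $\mathcal S_\gamma=\mathcal S_Y$ is open as well as dense. By Theorem 2, $\ker R=\mathcal S_Y$ on an open dense set. Two models in this class with the same observed law therefore have the same $\mathcal S_Y$, first on a dense set and then everywhere by continuity. Their level sets thus have the same connected components. In the component through $x$, choose $x'$ with $F(t\mid x')=F(s\mid x)$. By (2), the conditional mean is $m(t,x')$ in both models. ∎

### A.4. Proof of Theorem 3

The usual kernel bound states that, for large $n$ and with probability at least $1-1/n$,

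$$
\|\partial_x^\alpha(\hat\eta-\eta)\|_{\mathcal B}\le C\big[h^r+\{\ln n/(nh^{p+1+2|\alpha|})\}^{1/2}\big],\qquad|\alpha|\le2. \tag{A.6}
$$

The bias bound follows from Taylor's theorem. The summands are bounded by $Ch^{-p-1-|\alpha|}$ and have variances at most $Ch^{-p-1-2|\alpha|}$, so Bernstein's inequality gives the bound on a grid of polynomial size. Lipschitz continuity of the kernel extends it between grid points. For the indicator in $\hat\eta_2$, split its kernel factor into positive and negative parts and use monotonicity in $t$. The constants depend only on the kernel and the stated bounds.

The denominators $\eta_1$ and $\eta_3$ are bounded below. On the event (A.6), the true triple is therefore retained for all large $n$, which proves (i). Every retained triple is then within $2\epsilon_n$ of the truth. By (4), the width of the band on $\mathcal B'$ is at most $C\epsilon_n^\theta$. Since $\epsilon_n=n^{-1/2+(p+1)/(4r)}\ln n$, taking $\theta$ close to one proves (ii).

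The band is measurable, because its limits may be computed over a countable subset of $\mathcal M$ that is dense for the supremum norm of $(F,m,\tau_k)$. ∎

### A.5. Proof of Theorem 4

The argument follows the partial means approach of [18]. Put $\delta_n=h^r+\{\ln n/(nh^{p+5})\}^{1/2}$. Since $r\ge p+6$, we have $\delta_n^2=o(n^{-1/2})$.

Call a measurable weight $\omega(s,x)$ *admissible* if it is bounded, is continuously differentiable in $x$ with bounded gradient, and vanishes outside $I\times\mathcal C'$ for some compact $\mathcal C'\subset\mathcal O$. Call an estimator $\hat u$ of a smooth function $u$ *regular* if:

1. $\hat u-u$ and its $x$-gradient are $O_p(\delta_n)$, uniformly on each such set;
2. $\iint\omega(\hat u-u)=O_p(n^{-1/2})$ for every admissible $\omega$.

The components of $\hat\eta$ and $\nabla\hat\eta$ are regular. The first property is (A.6). For the second, integrate by parts if necessary. The resulting integral of $\hat\eta$ is an average of uniformly bounded independent variables, with bias $O(h^r)=O(n^{-1/2})$.

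Regularity is preserved by integration over $s\in I$. It is also preserved by smooth functions of finitely many regular estimators: the linear Taylor term has an admissible weight, and the remainder is $O_p(\delta_n^2)$. Thus $\hat M$ is regular.

On compact subsets of $\mathcal O$, the positive eigenvalues of $M$ are bounded away from zero, and $\hat M-M=o_p(n^{-1/4})$. With probability tending to one, the threshold therefore selects exactly $\dim\ker M$ eigenvalues. The corresponding spectral projector is a smooth function of $\hat M$. Hence $\hat\Pi$, $\hat R$ and $\hat b$ are regular.

In the linear case, $\int\omega R\,dx$ has kernel $\operatorname{span}(B)$ and is estimated with error $O_p(n^{-1/2})$. The same spectral argument proves the assertions about $d$ and $\operatorname{span}(B)$.

For the limit law, normalize $E\{w(T,X)\}=1$ and put $\Theta(s,x)=g\{t,F(s\mid x),\phi(x)\}$. Then

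$$
\partial_s\Theta+b^\top\nabla\Theta=0,\qquad\Theta(t,x)=m(t,x).
$$

The trajectories in B3 fill a compact subset of $\mathcal O$. By Gronwall's inequality, the estimated trajectories exist with probability tending to one, and $\hat\xi-\xi=O_p(\delta_n)$ uniformly. Differentiating $\Theta$ along $\hat\xi$ gives

$$
\hat m\{t,\hat\xi_{s,t}(x)\}-\Theta(s,x)=(\hat m-m)\{t,\hat\xi_{s,t}(x)\}+\int_s^t\{(\hat b-b)^\top\nabla\Theta\}\{u,\hat\xi_{s,u}(x)\}\,du.
$$

Replacing $\hat\xi$ by $\xi$ on the right costs $O_p(\delta_n^2)$.

Integrate against $w\eta_3$ and change variables by the smooth diffeomorphisms $\xi_{s,u}$. The second term becomes an integral of $\hat b-b$ against an admissible weight, so it is $O_p(n^{-1/2})$. Replacing $\eta_3$ by $\hat\eta_3$ in the numerator and denominator of the estimator also costs $O_p(n^{-1/2})$. Therefore,

$$
\hat\mu_w(t)-\mu_w(t)=\int\rho_t(x)(\hat m-m)(t,x)\,dx+O_p(n^{-1/2}).
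$$

The same expansion holds when $b$ is known.

Finally, $\hat m-m=(\hat\eta_4-m\hat\eta_3)/\eta_3+O_p(\delta_n^2)$. The leading term is thus the average of

$$
Z_i=K_h(T_i-t)\int\frac{\rho_t(x)}{\eta_3(t,x)}\{Y_i-m(t,x)\}\,\mathcal K_h(X_i-x)\,dx.
$$

These variables satisfy $EZ_i=O(h^r)$ and $|Z_i|\le C/h$. By continuity,

$$
h\operatorname{var}(Z_i)\to\int K^2(u)\,du\int\frac{\rho_t^2(x)\sigma^2(t,x)}{\eta_3(t,x)}\,dx.
$$

Since $nh\to\infty$ and $nh^{2r+1}\to0$, Lindeberg's theorem gives the result. ∎
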